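# Staleness Can Help Compression: The Exact Complexity of Distributed SGD with Delayed Aggregation and Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training over wide-area networks uses gradient compression to save bandwidth and delayed aggregation to hide latency. Lu et al. analyzed the combination, DD-SGD-GC, and obtained a non-convex rate whose compression cost grows exponentially with the staleness. We determine the worst-case iteration complexity of the same algorithm up to absolute constants, both for the best constant stepsize and for the best stepsize sequence. With a constant stepsize, the costs of staleness and compression add. With the best sequence, the cost of compression is non-increasing in the staleness. In some regimes, delayed aggregation is faster than undelayed aggregation by the inverse of the compression ratio, however the latter is tuned. The main technical result is a single hard instance on which all stepsize sequences fail simultaneously, even those chosen in hindsight.

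## 1 Introduction

Links between distant data centers have high latency and low bandwidth. DD-SGD-GC addresses both problems. Workers compress their updates with ratio $\delta$ and keep the remainder in an error-feedback buffer, and the server applies each update $\tau$ iterations late. Choosing $\delta$ and $\tau$ requires knowing how they jointly affect convergence.

The main theorem of Lu et al. [1, Theorem 1] states that, with initial gap $F_0$, the algorithm reaches $\mathbb E\|\nabla f\|^2\le\epsilon$ within

$$
\mathcal O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sqrt{\phi\zeta^2/\delta+(\phi+\tau/n)\sigma^2}}{\epsilon^{3/2}}+\frac{\tau+Z\sqrt{\phi/\delta}}{\epsilon}\Big)LF_0,
\qquad \phi=\frac{1-\delta}{\delta(1-\delta/2)^{\tau}},
$$

iterations. They conclude that staleness amplifies compression error exponentially, and they select $(\tau,\delta)$ by minimizing $\phi$.

The exponential factor is easy to remove. It enters in the proof of their Lemma 7, where a geometric sum is extended by $\tau$ terms. The harder question is what the true complexity is. We show that the corrected rate is tight for constant stepsizes, that other stepsizes beat it, and exactly how far they can go.

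Our contributions are the following.

- **A faster rate.** Under the same assumptions, we prove a rate whose compression term does not increase with $\tau$ and grows at most logarithmically with the data heterogeneity (Theorem 1). It extends to strongly convex objectives (Theorem 3).
- **A matching lower bound.** No nonnegative stepsize sequence improves the non-convex rate by more than an absolute constant (Theorem 2). To our knowledge this is new even for $\tau=0$, which is classical error feedback.
- **A separation.** Staleness can reduce the worst-case number of iterations by a factor of order $1/\delta$. This leads to a different rule for choosing $\tau$ (Section 4).

## 2 Preliminaries

### 2.1 The Optimization Problem

There are $n$ workers, who minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ from a point with $f(x_0)-f^*\le F_0$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants.

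### 2.2 DD-SGD-GC

Let $g_t^i$ be the stochastic gradient of worker $i$ at $x_t$. With stepsizes $\gamma_t\ge0$, the algorithm is

$$
\Delta_t^i=\mathbf C_\delta(e_t^i+\gamma_tg_t^i),\qquad
e_{t+1}^i=e_t^i+\gamma_tg_t^i-\Delta_t^i,\qquad
x_{t+1}=x_t-\frac1n\sum_i\Delta_{t-\tau}^i .
$$

Here $e_t^i=0$ for $t\le0$, and messages and stepsizes with negative index are zero. The compressor is *contractive*:

$$\mathbb E\|\mathbf C_\delta(x)-x\|^2\le(1-\delta)\|x\|^2,\qquad 0<\delta\le1 .$$

Any randomness in it is fresh at each iteration and may be shared by the workers. Contraction is the only property of the compressor used in the proofs of [1]. Top-$k$ has it with $\delta=k/d$.

### 2.3 Virtual Sequence

Let $g_t$ and $e_t$ denote averages over the workers. Following [3], set $\hat x_t=x_0-\sum_{u<t}\gamma_ug_u$. Summing the updates gives

$$
x_t=\hat x_{t-\tau}+e_{t-\tau}=\hat x_t+\sum_{u=t-\tau}^{t-1}\gamma_ug_u+e_{t-\tau}. \tag{1}
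$$

## 3 Theoretical Analysis of DD-SGD-GC

All three theorems are proved in the Appendix.

### 3.1 Assumptions and Notation

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Given the past, the vectors $g_t^i-\nabla f_i(x_t)$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 3** (Heterogeneity). For some $\zeta\ge0$ and $Z\ge1$, every $x$ satisfies $\frac1n\sum_i\|\nabla f_i(x)\|^2\le\zeta^2+Z^2\|\nabla f(x)\|^2$.

| Notation | Meaning |
|---|---|
| $N=LF_0/\epsilon$ | order of the iteration count of gradient descent |
| $D=\tau+1$ | pipeline depth |
| $q=\sqrt{1-\delta}$, $\ \lambda=\ln(1/q)$ | contraction factor and decay rate of the buffers |
| $\nu=\sigma/\sqrt\epsilon$, $\ s=\nu^2/n$ | noise level, and samples per worker needed to average it out |
| $h=Z+\zeta/\sqrt\epsilon$ | heterogeneity level |
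| $m=1+s/D$ | number of pipeline fills that supply these samples |
| $H=h+\nu/\sqrt D$ | relative size of an average of $D$ local gradients |

Define two compression penalties, both equal to zero when $\delta=1$:

$$
P_{\rm c}=\frac q\delta\,h+\frac q{\sqrt\delta}\,\nu,\qquad
P_{\rm p}=\frac m\lambda\ln\Big(e+\frac Hm\Big).
$$

The complexities are governed by

$$
K_{\rm c}=D+s+P_{\rm c},\qquad K=D+s+\min\{P_{\rm c},P_{\rm p}\}.
$$

### 3.2 Theoretical Tools: Pulses and Ratchets

**Upper bound.** We use stepsizes equal to $\gamma$ on a set $\mathcal A$ of *active* steps and zero elsewhere. The *pulsed schedule* of period $p$ is active when $t\bmod p\le\tau$. Because of the delay, all $D$ gradients of a pulse are computed before any of them reaches the model, so they do not see each other's compression errors. The buffers then drain before the next pulse. This realizes the multi-step compression of NEOLITHIC [4, 5] through the stepsizes alone.

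**Lower bound.** We build a function whose gradient is large until its value has dropped by order $F_0$. A chain of coordinates limits the drop to one unit per pipeline fill. Two further components cancel this drop. The first rises permanently when the steps are too noisy. The second is a ratchet that the compressor drives uphill when steps are taken while the buffers are large. We then count how often a schedule can avoid both.

### 3.3 Convergence Rate of DD-SGD-GC

| Stepsizes | Iterations divided by $N$ | Reference |
|---|---|---|
| constant, $\tau=0$ | $\mathcal O(s+h/\delta+\nu/\sqrt\delta)$ | [2] |
| constant | $\mathcal O\big(D+s+(1-\delta/2)^{-\tau/2}P_{\rm c}\big)$ | [1] |
| best constant | $\Theta(D+s+P_{\rm c})$ | Theorems 1 and 2 |
| best sequence | $\Theta(D+s+\min\{P_{\rm c},P_{\rm p}\})$ | Theorems 1 and 2 |

**Theorem 1 (Non-convex convergence rate).** *Let Assumptions 1–3 hold and $N\ge1$. Use $\gamma=1/(8L\Lambda)$ with one of the following schedules.*

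*(a) Constant: $\Lambda=2K_{\rm c}$, and every step is active.*

*(b) Pulsed, for $\delta<1$: $\Lambda=3(D+s)$ and $p=2\tau+\lceil\lambda^{-1}\ln(e+H/m)\rceil$.*

*Stop after $\lceil64\Lambda N\rceil$ active steps, and let $x_{\rm out}=x_t$ for a uniformly random active $t$. Then $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon$. The total number of iterations is $\mathcal O(K_{\rm c}N)$ for (a) and $\mathcal O((D+s+P_{\rm p})N)$ for (b). The better schedule therefore needs $\mathcal O(KN)$ iterations.*

**Theorem 2 (Matching lower bound).** *There are absolute constants $c,C>0$ with the following property. Fix any parameters with $n\ge2$ and $N\ge CZ^2$. Then there are a dimension $d$, a problem satisfying Assumptions 1–3 with $f(x_0)-f^*\le F_0$, and a contractive compressor such that, with probability at least $1/2$,*

$$
\min_{t\le cKN}\|\nabla f(x_t)\|^2\ge4\epsilon\quad\text{for all nonnegative stepsize sequences simultaneously.}
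$$

*If only constant sequences are allowed, the same statement holds with $K_{\rm c}$ in place of $K$.*

**Remark 1 (Effect of staleness).** The penalty $P_{\rm c}$ does not depend on $\tau$. The penalty $P_{\rm p}$ increases with $m$ and $H$, which are both non-increasing in $\tau$. So the only cost of staleness is the additive term $D$, which is present even without compression.

The benefit can exceed this cost. Let $\delta=1/\kappa$ for an integer $\kappa\ge2$. Take identical data ($\zeta=0$, $Z=1$), $n=\kappa^3$ and $s=\kappa^2$. Then

$$K\asymp\kappa^3\ \text{ for }\tau=0,\qquad K\asymp\kappa^2\ \text{ for }\tau=\kappa^2 .$$

The same values arise for two heterogeneous workers with $h=s=\kappa^2$. By Theorem 2, no tuning of the undelayed algorithm closes this gap. The bound of [1] instead grows by a factor of at least $e^{\kappa/4}$, up to a constant.

**Remark 2 (Scope).** Theorem 2 covers adaptive stepsizes and any rule for selecting an iterate as the output. It concerns the worst contractive compressor. A particular compressor can do better, as the next result shows.

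**Corollary 1 (Top-$k$).** *For Top-$k$ and $N\ge1$, the pulsed schedule with $p=2\tau+\lceil1/\delta\rceil$ and $\Lambda=D+s$ needs $\mathcal O((D+1/\delta)mN)$ iterations, without Assumption 3. If $D\ge1/\delta$, this is $\mathcal O((D+s)N)$, the optimal complexity of the uncompressed algorithm with the same staleness.*

**Theorem 3 (Strongly convex convergence rate).** *Let Assumptions 1–3 hold and let $f$ be $\mu$-strongly convex. Evaluate the notation of Section 3.1 with $L\epsilon$ in place of $\epsilon$. Use the better schedule of Theorem 1 with $\gamma=1/(48L\Lambda)$, and output the $a$-th active iterate with probability proportional to $(1-\mu\gamma/2)^{-a}$. Then $\mathbb Ef(x_{\rm out})-f^*\le\epsilon$ after*

$$\mathcal O\Big(\frac L\mu K\ln\Big(e+\frac{\mu\|x_0-x^*\|^2}{\epsilon}\Big)\Big)\ \text{ iterations.}$$

This gives the same improvement over [1, Theorem 2], whose statement suppresses logarithmic factors.

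## 4 Time to Accuracy

Let $T_{\rm comp}$ be the computation time per step, $b$ the latency, $\bar a$ the bandwidth and $V_g$ the size of a gradient. We take the estimate of [1, Theorem 3] as our model of the time per iteration:

$$T_{\rm avg}=\max\Big\{\frac{T_{\rm comp}+b+\delta V_g/\bar a}{D},\ \frac{\delta V_g}{\bar a},\ T_{\rm comp}\Big\}.$$

**Corollary 2.** *With $\delta=\min\{1,T_{\rm comp}\bar a/V_g\}$ and $\tau=\lceil1+s+b/T_{\rm comp}\rceil$, the guarantee of Theorem 1 is reached in time*

$$\mathcal O\Big(N\Big[(1+s)T_{\rm comp}+b+\frac{V_g}{\bar a}\ln(e+h+\sqrt n)\Big]\Big).$$

*Under the conditions of Theorem 2, no choice of $\tau$, $\delta$ and stepsizes improves this worst-case order, except possibly for the logarithm.*

*Proof.* This choice gives $T_{\rm avg}=T_{\rm comp}$, $m\le2$ and $H\le h+\sqrt n$. Since $1/\lambda\le2/\delta$, the upper bound follows. For any choice we have $K\gtrsim D+s+1/\delta$, so $KT_{\rm avg}\gtrsim(1+s)T_{\rm comp}+b+V_g/\bar a$. ∎

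In this rule the staleness covers the sampling time as well as the latency.

## 5 Related Work

**Compression with delay.** Stich and Karimireddy [3] treated delay and compression as separate instances of one virtual-sequence argument, and our descent inequalities are of their type. Stich [2] obtained the heterogeneous rate for $\tau=0$. The closest work is [1], which combines the two effects. Yang et al. [6] proved upper bounds for error feedback in asynchronous federated learning, a different delay model.

**Other error-feedback methods.** EF21-SGDM [7] and EControl [8] change the algorithm to remove the heterogeneity assumption. Without delay, Huang et al. [4] and He et al. [5] proved the lower bound $\Omega((s+1/\delta)N)$ for zero-respecting algorithms, and matched it up to logarithms with NEOLITHIC. Theorem 1 shows that plain error feedback also matches it up to a logarithm when $\tau=\lceil s\rceil$. Theorem 2 shows that this can fail when $\tau=0$. Berg Thomsen et al. [9] gave tight Lyapunov analyses and optimal stepsizes for undelayed error feedback and EF21.

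**Lower-bound techniques.** Our chain is a variant of the zero-chain of Carmon et al. [10]. Drori and Shamir [11] stored noise on plateaus of the objective and then modified the objective to bound it from below. We use both ideas, with a self-similar plateau function that does not depend on the stepsizes. The shared-randomness argument for the term $1/\delta$ follows [4]. The new ingredients are the ratchet, the compressor that drives it, and the counting argument in Lemma 5.

## 6 Conclusion

The worst-case non-convex complexity of DD-SGD-GC is $\Theta(KN)$ for the best stepsize sequence and $\Theta(K_{\rm c}N)$ for the best constant stepsize. Staleness does not amplify the cost of compression, and it can reduce that cost. The exact complexity for Top-$k$ with $D<1/\delta$ remains open, as does a matching bound for strongly convex objectives.

## Appendix: Detailed Proofs

### A.1 Technical Results

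We use two standard facts. A nonnegative $\ell$-smooth function $Q$ satisfies $\|\nabla Q\|^2\le2\ell Q$. A nonnegative matrix whose row and column sums are at most $S$ has operator norm at most $S$ (the Schur test).

**Lemma 1 (Adding a floor).** *Let $J$ be $\ell$-smooth, $\ell\ge1$, with $\|\nabla J\|\ge1$ everywhere. For every $c_0\in\mathbb R$ there is a $9\ell$-smooth $f\ge c_0$ such that:*

*(a) $f(x)=J(x)$ and $\nabla f(x)=\nabla J(x)$ whenever $V(x):=J(x)-\|\nabla J(x)\|^2/(6\ell)\ge c_0$;*

*(b) $\|\nabla f(x)\|\ge1$ whenever $f(x)\ge c_0+1$.*

*Proof.* Let $\beta=3\ell$ and $J^+(y)=\max_x\{J(x)-\frac\beta2\|x-y\|^2\}$. The maximizer $x(y)$ is the unique solution of $y=x-\nabla J(x)/\beta$, and it is $\frac32$-Lipschitz in $y$. Since $\nabla J^+(y)=\nabla J(x(y))$, the function $J^+$ is $\frac\beta2$-smooth and $\|\nabla J^+\|\ge1$. Define

$$f(x)=\min_y\Big\{\max(J^+(y),c_0)+\frac\beta2\|x-y\|^2\Big\}.$$

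The objective is $\frac\beta2$-strongly convex in $y$, so its minimizer $y(x)$ is unique and 2-Lipschitz. Hence $\nabla f(x)=\beta(x-y(x))$ is $3\beta$-Lipschitz.

For (a), the point $y=x-\nabla J(x)/\beta$ is stationary for the strongly convex function $J^++\frac\beta2\|x-\cdot\|^2$. It also satisfies $J^+(y)=V(x)\ge c_0$. So $y=y(x)$, which gives both equalities.

For (b), if $J^+(y(x))>c_0$, then $\nabla f(x)=\nabla J^+(y(x))$. Otherwise $f(x)=c_0+\|\nabla f(x)\|^2/(2\beta)$. In both cases the claim follows. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Write $G_t^2=\mathbb E\|\nabla f(x_t)\|^2$ and $d_t^2=\mathbb E\|x_t-\hat x_t\|^2$. On $\mathcal A\times\mathcal A$ define the matrices

$$k_0(t,u)=\mathbf 1[t-\tau\le u<t],\qquad k_1(t,u)=q^{t-\tau-u}\,\mathbf 1[u<t-\tau].$$

**Lemma 2.** *For both schedules, $k_0+Zk_1$ has row and column sums at most $\Lambda$, and*

$$d_t\le\gamma\sum_{u\in\mathcal A}(k_0+Zk_1)(t,u)\,G_u+\gamma\Lambda\sqrt\epsilon\qquad(t\in\mathcal A).$$

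*Proof.* Let $E_t^2=\frac1n\sum_i\mathbb E\|e_t^i\|^2$. Contraction, Assumptions 2 and 3, and Minkowski's inequality give

$$E_{t+1}^2\le q^2\big[(E_t+\gamma_t(\zeta+ZG_t))^2+\gamma_t^2\sigma^2\big].$$

For nonnegative numbers, $\sqrt{(a_1+a_2)^2+a_3^2}\le a_1+\sqrt{a_2^2+a_3^2}$. Induction therefore yields

$$E_t\le\sum_{u<t}q^{t-u}\gamma_u(\zeta+ZG_u)+\sigma\Big(\sum_{u<t}q^{2(t-u)}\gamma_u^2\Big)^{1/2}.$$

Let $S_1$ bound the row and column sums of $k_1$, and let $S_2$ bound the Euclidean norms of its rows. By (1) and the orthogonality of the noise terms,

$$d_t\le\gamma\sum_u(k_0+Zk_1)(t,u)G_u+\gamma\big(\sigma\sqrt{\tau/n}+\zeta S_1+\sigma S_2\big).$$

Since $\sqrt{\tau s}\le D+s$, it suffices to check that $D+s+hS_1+\nu S_2\le\Lambda$.

For the constant schedule, take $S_1=q/(1-q)\le2q/\delta$ and $S_2=q/\sqrt\delta$.

For the pulsed schedule, $k_1$ vanishes within a pulse. If $u$ lies $r\ge1$ pulses before $t$, then $t-\tau-u\ge r(p-2\tau)$. Hence $k_1(t,u)\le\rho^r$, where $\rho=q^{p-2\tau}\le(e+H/m)^{-1}$. We may take $S_1=2D\rho$ and $S_2=2\sqrt D\rho$. Then $hS_1+\nu S_2=2D\rho H\le2Dm=2(D+s)$. ∎

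*Proof of Theorem 1.* The virtual iterate moves only at active steps. At such a step, smoothness, the inequality $-2\langle a,a'\rangle\le\|a-a'\|^2-\|a'\|^2$, and $\gamma L\le1/2$ give

$$\mathbb Ef(\hat x_{t+1})\le\mathbb Ef(\hat x_t)-\frac\gamma4G_t^2+\frac{\gamma L^2}2d_t^2+\frac{L\gamma^2\sigma^2}{2n}.$$

Let $\bar G$ and $\bar d$ be the root mean squares of $G_t$ and $d_t$ over $\mathcal A$. Lemma 2 and the Schur test give $L\bar d\le(\bar G+\sqrt\epsilon)/8$. Summing over $\mathcal A$,

$$\bar G^2\le\frac{4F_0}{\gamma|\mathcal A|}+2L\gamma s\epsilon+2L^2\bar d^2\le\frac\epsilon2+\frac\epsilon4+\frac{\bar G^2+\epsilon}{16}.$$

Thus $\bar G^2\le\epsilon$. The iteration count for (a) is immediate. Schedule (b) uses $\mathcal O(mN)$ pulses, and $pm\le2(D+s)+P_{\rm p}$. ∎

*Proof of Corollary 1.* Let $u$ be the last step of a pulse. From step $u$ until the next pulse, each compression removes $k$ nonzero entries, or all remaining ones, and no new entries appear. So $e_r^i=0$ for $u+\lceil1/\delta\rceil\le r\le u+p-\tau$. Hence $e_{t-\tau}=0$ at every active $t$, and Lemma 2 holds with $k_1$ replaced by zero. The rest of the proof is unchanged. ∎

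### A.3 Proof of Theorem 2

Let $T=\lfloor cKN\rfloor$ and $M=T+2$. For the statement about constant stepsizes, read $K_{\rm c}$ for $K$ throughout. We start at $x_0=0$ and work at unit scale, rescaling at the end.

A point has blocks $z,y,w\in\mathbb R^M$, a block $o$ of $(nT)^2$ coordinate pairs, a block $v\in\mathbb R^2$, one *probe* coordinate, and a *tag* block in $\mathbb R^{T+1}$.

Let $\theta(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\Phi(r)=6\theta((r+2)/5)$. Then $0\le\theta'\le1.5$, $0\le\Phi\le6$ and $0\le\Phi'\le1.8$. Moreover $\Phi'\ge1$ on $[-1,2]$.

#### Step 1: The global objective

With the convention $z_0=2$, the chain is

$$U(z)=-\sum_{l=1}^M\theta(z_{l-1}-1)\Phi(z_l)+\frac12\sum_{l=1}^M\min(z_l,0)^2-\frac12\max(z_M,0)^2 .$$

Every term is non-increasing in every coordinate. If some $z_l\le-1$, or if $z_M\ge1$, the corresponding partial derivative is at most $-1$. Otherwise the same is true of the first $l$ with $z_l<2$. So $\|\nabla U\|\ge1$ everywhere.

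For $j<M$, say that $z$ has *level $j$* if $z\ge0$, $z_j\le1$, and $z_l=0$ for $l>j$. At such a point,

$$U(z)\ge-6j,\qquad -11\le\partial_lU(z)\le0\ \text{ for all }l,\qquad\partial_lU(z)=0\ \text{ for }l>j. \tag{2}$$

The plateau function $\psi$ is even, has $\psi(0)=0$, and is given by

$$\psi(r)=16^k\Big(1+15\,\theta\Big(\frac r{2\cdot4^k}-1\Big)\Big)\qquad\text{for }4^k\le r\le4^{k+1},\ k\in\mathbb Z.$$

It is nonnegative and 23-smooth. On each *plateau* $[4^k,2\cdot4^k]$ we have $\psi'=0$ and $\psi(r)\ge r^2/4$. For every $r>0$, at least one of $r$ and $2r$ lies on a plateau.

The ratchet, for scalars $y,w$, is

$$\omega(y,w)=12(1-\theta(w))\,\theta(y)+44\,\theta(w)\,(6-\Phi(y))\ge0 .$$

It satisfies $\partial_w\omega=0$ when $w\in\{0,1\}$.

Let $Q$ be the sum of $\psi$ over the coordinates of $o$, plus $\sum_{k=1}^M\omega(y_k,w_k)$. Let $J=U+Q$. Each coordinate occurs in a bounded number of terms, so $U$, $Q$ and $J$ are $\ell$-smooth for an absolute constant $\ell\ge23$.

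Put $B=N/(120\ell)$. For large $C$ we have $B\ge7Z^2$. Let $f(z,o,y,w)$ be the function given by Lemma 1 with $c_0=-3B$. Since $U$ and $Q$ have disjoint variables, (2) and $\|\nabla Q\|^2\le2\ell Q$ give

$$V(x)\ge-7j+\tfrac23Q(x)\qquad\text{if $z$ has level $j$.} \tag{3}$$

In particular $f(0)=J(0)\le0$, so $f(0)-f^*\le3B$.

#### Step 2: Local objectives and noise

Let $a_1,\dots,a_n\in\mathbb R^2$ be unit vectors with sum zero. Define

$$\chi=\theta(2+f/B),\qquad\Pi_i=\chi\sqrt B\,\langle a_i,\sin(v/\sqrt B)\rangle,$$

where the sine acts coordinatewise.

Where $f\le-B$ we have $\|\nabla f\|^2\le36\ell B$, and elsewhere $\chi=1$. Hence $\|\nabla\chi\|\lesssim B^{-1/2}$, and $\nabla\chi$ is $\mathcal O(1/B)$-Lipschitz. It follows that, for an absolute constant $C_1$, we have $\|\nabla\Pi_i\|\le C_1$ and $\nabla\Pi_i$ is $(C_1/\sqrt B)$-Lipschitz. By Lemma 1(b), $\nabla\Pi_i$ vanishes wherever $\|\nabla f\|<1$. Thus $\|\nabla\Pi_i\|\le C_1\|\nabla f\|$ everywhere. Set

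$$f_i=f+\zeta_0\langle a_i,v\rangle+Z_0\Pi_i,\qquad\zeta_0=\frac\zeta{4\sqrt\epsilon},\qquad Z_0=\frac{\sqrt{Z^2-1}}{2C_1}.$$

These functions average to $f$, are $10\ell$-smooth, and satisfy

$$\frac1n\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+2\zeta_0^2+2Z_0^2C_1^2\|\nabla f\|^2\le\frac{\zeta^2}{4\epsilon}+Z^2\|\nabla f\|^2 .$$

Let $h_0=\zeta_0+Z_0$, so that $h\lesssim1+h_0$. If $h_0=0$, redefine $a_i=0$; this does not change $f_i$. Regarding $a_i$ as a vector in the $v$ block, Lemma 1(a) gives

$$\nabla f_i(x)=\nabla J(x)+h_0a_i\qquad\text{whenever }V(x)\ge-B\text{ and }v=0. \tag{4}$$

The noise is additive and i.i.d. Let $\nu_0=\nu/5$. A sample puts $\nu_0(1,2)$ in a uniformly chosen pair of $o$ and $\nu_0$ in the probe, and is then multiplied by a uniform random sign. Its variance is $6\nu_0^2\le\sigma^2/(4\epsilon)$.

With probability at least $1/2$, the $nT$ samples choose distinct pairs. This event does not depend on the stepsizes, and we assume it from now on.

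#### Step 3: The compressor

Fix any stepsize sequence. Initial zero stepsizes only postpone the run, so assume $\gamma_0>0$. The *mass* of a set of steps is the sum of their stepsizes.

Divide time into *epochs* $[t_k,t_{k+1})$ as follows. Set $t_1=0$. Let $t_k'$ be the first time at which $[t_k,t_k']$ has mass at least $1/11$, and set $t_{k+1}=t_k'+D$. If there is no such time, the epoch never ends. The index of the epoch containing $t$ is

$$j(t)=1+\#\{k:t_k'\le t-D\}.$$

Thus $j(t+\tau)$ is at most $t+1$ and depends only on $\gamma_0,\dots,\gamma_{t-1}$.

Define $R_t=0$ for $t\le0$, and $R_{t+1}^2=q^2[(R_t+\gamma_th_0/2)^2+\gamma_t^2\nu_0^2]$. Then

$$R_t\ge\frac{h_0}2\sum_{u<t}q^{t-u}\gamma_u,\qquad R_t^2\ge\nu_0^2\sum_{u<t}q^{2(t-u)}\gamma_u^2 . \tag{5}$$

Call step $t$ *clean* if $R_{t-\tau}<2$, and *dirty* otherwise.

The *target buffer* $r_t^i$ has norm $R_t$ and is zero outside three blocks:

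- Its $v$ block is $R_ta_i/2$.
- Its $w$ block is the $j(t+\tau)$-th basis vector if $R_t\ge2$, and zero otherwise.
- Its tag is the nonnegative multiple of $(1,1+\gamma_0,\dots,1+\gamma_{t-1},0,\dots,0)$ that makes the total norm $R_t$.

The first two blocks have total squared norm at most $R_t^2/2$. So the tag is well defined, and it is nonzero when $R_t>0$.

We now define one deterministic compressor that does not depend on the stepsizes. If $q=0$ or $h_0=\nu_0=0$, all targets vanish and we take the identity.

Otherwise $R_t>0$ for $t\ge1$. Consider an input $X=r_t^i+\gamma_tg$ with $t<T$, where $g$ has zero tag, $v$ block $h_0a_i$ and probe $\pm\nu_0$. The tag of $X$ determines $t$ and $\gamma_0,\dots,\gamma_{t-1}$. If $h_0>0$, its $v$ block then determines $a_i$ and $\gamma_t$. If $h_0=0$, its probe determines $\gamma_t$. So $r_{t+1}^i$ is a function of $X$ alone.

Set $\mathbf C_\delta(X)=X-r_{t+1}^i$ if $X$ has this form and $\|r_{t+1}^i\|\le q\|X\|$. Set $\mathbf C_\delta(X)=X$ for every other input. This map is contractive by definition.

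#### Step 4: The trajectory

The *ideal run* is the algorithm with $\nabla f_i$ replaced by $\nabla J+h_0a_i$. We analyze it first and later show that it equals the true run.

**Lemma 3.** *In the ideal run, for $t\le T$:*

*(a) $e_t^i=r_t^i$, and the $v$ block of $x_t$ is zero. Its $w$ block is the $j(t)$-th basis vector if $t$ is dirty, and zero if $t$ is clean.*

*(b) The $z$ block of $x_t$ has level $j(t)$.*

*Proof.* (a) Suppose the claim holds up to time $t$. All gradients so far were taken at points with $w\in\{0,1\}^M$, so their $w$ blocks vanish. Therefore $\langle e_t^i,g_t^i\rangle=R_th_0/2$ and $\|g_t^i\|^2\ge h_0^2+\nu_0^2$. This gives

$$q^2\|e_t^i+\gamma_tg_t^i\|^2\ge q^2\big[R_t^2+\gamma_tR_th_0+\gamma_t^2(h_0^2+\nu_0^2)\big]\ge R_{t+1}^2 ,$$

so $e_{t+1}^i=r_{t+1}^i$. The claims about $x_{t+1}$ follow from (1) and $\sum_ia_i=0$.

(b) The buffers vanish on the blocks $z,o,y$. On these blocks, (1) reads

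$$x_t=-\sum_{u\le t-D}\gamma_ug_u . \tag{6}$$

Let $j=j(t)$. By induction and (2), $z\ge0$ and $z_l=0$ for $l>j$. Only steps in $[t_j,t-D]$ contribute to $z_j$. Their mass is below $1/11$, because $t-D<t_j'$. Hence $z_j\le1$. ∎

An epoch is *complete* if $t_{k+1}\le T$. Call a complete epoch *productive* if its clean steps have mass greater than $1/22$ and its stepsizes satisfy $s\sum_u\gamma_u^2<1200$. Let $\mathcal N$ be the number of productive epochs.

**Lemma 4.** *In the ideal run, $V(x_t)\ge-8(\mathcal N+2)$ for all $t\le T$.*

*Proof.* We show that a complete epoch $k$ that is not productive contributes at least $12$ to $Q(x_t)$ for all $t\ge t_{k+1}+D$. Different epochs use different coordinates.

*Case 1: $s\sum_u\gamma_u^2\ge1200$.* A pair of $o$ stays at zero, with zero derivative, until its sample is applied. By (6), a sample from step $u$ moves its pair to $\pm(\gamma_u\nu_0/n)(1,2)$ at time $u+D$. If $\gamma_u>0$, the absolute value of one of these two coordinates lies on a plateau. That coordinate never moves again. The $n$ samples of step $u$ thus contribute at least

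$$n\cdot\frac{(\gamma_u\nu_0/n)^2}{4}=\frac{s\gamma_u^2}{100}$$

from then on. Summing over the epoch gives at least $12$.

*Case 2: the clean mass is at most $1/22$.* We follow $y_k$ using (6) and Lemma 3(a).

A dirty step $u$ of epoch $k$ gives a *push*. It raises $y_k$ by $44\gamma_u\Phi'(y_k)\ge0$, which is at least $44\gamma_u$ if $y_k\in[-1,2]$ at that step. Every other step gives a *pull*. It lowers $y_k$ by $12\gamma_u\theta'(y_k)\le18\gamma_u$, which is zero unless $y_k\in(0,1)$.

There are no nonzero pulls before the epoch, and the pulls during it total less than $1$. So $y_k>-1$ throughout the epoch.

The pushes from $[t_k,t_k']$ total at least $2$. This is clear if $y_k$ exceeds $2$ at one of those steps. Otherwise it follows because their dirty mass is at least $1/22$.

All these pushes have been applied by time $t_{k+1}$. By induction on $t\ge t_{k+1}$, we have $y_k\ge1$ and every further pull is zero. Since $w_k=0$ at these times, $\omega(y_k,w_k)=12$.

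To conclude, let $j=j(t)$. Every epoch $k\le j-2$ is complete and has $t_{k+1}+D\le t$. Hence $Q(x_t)\ge12(j-2-\mathcal N)$, and (3) proves the lemma. ∎

#### Step 5: Counting productive epochs

**Lemma 5.** *There is an absolute constant $C_2$ such that, if an interval of $W$ steps contains five productive epochs, then $K\le C_2(W+1/\delta)$. For constant stepsizes the same holds with $K_{\rm c}$.*

*Proof.* Every epoch has at least $D$ steps. By Cauchy–Schwarz, a productive epoch also has at least $s/(22^2\cdot1200)$ steps. So $D+s\lesssim W$, which settles $\delta=1$.

Let $\delta<1$. We have $\delta/q=2\sinh\lambda\ge2\lambda$ and $\delta/q^2=e^{2\lambda}-1\ge2\lambda$, and also $2\lambda\ge\delta$. Therefore

$$P_{\rm c}\lesssim\frac{1+h_0+\nu_0\sqrt\lambda}\lambda,\qquad\frac1\lambda\le\frac2\delta . \tag{7}$$

Suppose $t$ is clean and $I\subset[t-\tau-W',\,t-D]$ has at most $n'$ elements. Then (5) and Cauchy–Schwarz give

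$$\Big(h_0+\frac{\nu_0}{\sqrt{n'}}\Big)\sum_{u\in I}\gamma_u\le6e^{\lambda W'} . \tag{8}$$

Let $I_1$ be the first of the five epochs, and let $u_0$ be its first clean step. Let $u_{k+1}$ be the first clean step at or after $u_k+D$. For each $u_k\in I_1$, let *burst $k$* be the set of clean steps of $I_1$ in $[u_k,u_k+D)$, and let $\eta_k$ be its mass. The bursts partition the clean steps of $I_1$, so $\sum_k\eta_k>1/22$.

The third and fifth productive epochs contain clean steps, and every epoch has at least $D$ steps. So $u_{k+2}$ exists and lies in the interval. Put $W_k=u_{k+2}-u_k$. Then $\sum_kW_k\le2W$, and burst $k$ lies in $[u_k,u_{k+2}-D]$. Call the burst *short* if $\lambda W_k<1$, and *long* otherwise.

*Case 1: the short bursts have mass at least $1/44$.* Cut the interval into at most $\lambda W+1$ cells of length $1/\lambda$. In a cell where some short burst starts, let $k$ be the last such burst and let $t=u_{k+2}$. All short bursts starting in that cell lie in $[t-2/\lambda,\,t-D]$, which contains at most $2/\lambda$ integers. Apply (8) with $W'=n'=2/\lambda$ and sum over the cells:

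$$h_0+\nu_0\sqrt\lambda\lesssim\lambda W+1 .$$

By (7), $P_{\rm c}\lesssim W+1/\delta$.

*Case 2: the long bursts have mass at least $1/44$.* Keep only the long bursts, and scale their $\eta_k$ down so that they sum to exactly $1/44$. Let $H_0=h_0+\nu_0/\sqrt D$. Applying (8) at $t=u_{k+2}$ gives $H_0\eta_k\le6e^{\lambda W_k}$. Since $\lambda W_k\ge1$,

$$\sum_k\ln(e+H_0\eta_k)\le3\lambda\sum_kW_k\le6\lambda W .$$

Each burst has at most $D$ steps, so

$$m\sum_k\eta_k^2\le1+s\sum_{u\in I_1}\gamma_u^2\le1201 .$$

Let $\bar\eta=88\cdot1201/m$. The bursts with $\eta_k>\bar\eta$ have total mass at most $1/88$, so the others have total mass at least $1/88$. For those others, concavity gives $\ln(e+H_0\eta_k)\ge(\eta_k/\bar\eta)\ln(e+H_0\bar\eta)$. Therefore

$$6\lambda W\ge\frac{\ln(e+H_0\bar\eta)}{88\bar\eta}\gtrsim m\ln\Big(e+\frac{H_0}m\Big)\gtrsim m\ln\Big(e+\frac Hm\Big).$$

The last step uses $H\lesssim1+H_0$ and $m\ge1$. Thus $P_{\rm p}\lesssim W$, and the claim for $K$ is proved.

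*Constant stepsize $\gamma$.* Take a clean step $t$ in the second productive epoch and let $r=t-\tau$. Then $r\gamma\ge1/11$ and $W\gamma\ge1/11$.

If $\lambda r<1$, apply (8) with $I=[0,r)$ and $W'=n'=r$. This gives $h_0+\nu_0\sqrt\lambda\lesssim1$, so $P_{\rm c}\lesssim1/\delta$ by (7).

If $\lambda r\ge1$, summing the geometric series in (5) gives

$$2>R_r\gtrsim\gamma\Big(\frac{h_0q}\delta+\frac{\nu_0q}{\sqrt\delta}\Big).$$

Hence $P_{\rm c}\lesssim1/\gamma+1/\delta\lesssim W+1/\delta$. ∎

#### Step 6: Conclusion of the proof

*Suppose $K\ge2C_2/\delta$.* By Lemma 5, any five productive epochs span at least $K/(2C_2)$ steps. Hence $\mathcal N\le10C_2cN+4$. For small $c$ and large $C$, Lemma 4 gives $V(x_t)\ge-B$ for all $t\le T$. By (4), Lemma 3(a) and induction, the true run equals the ideal run. Therefore $\|\nabla f(x_t)\|=\|\nabla J(x_t)\|\ge1$ for all $t\le T$ and all stepsize sequences.

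*Suppose $K<2C_2/\delta$.* Use a simpler instance, with $f_i=f$ and no noise. At each step a shared coin makes the compressor the identity with probability $\delta$, and zero otherwise. By Markov's inequality, with probability at least $1/2$ there are at most $2\delta T\le4C_2cN$ successes.

Run the algorithm on $J$. Only the $z$ block moves, because $\nabla Q(0)=0$. By (2) and induction, after $j$ successes all messages sent so far are nonpositive and supported on $z_1,\dots,z_j$. So the current iterate has level $j+1$. For small $c$ and large $C$, (3) gives $V(x_t)\ge-B$. The runs on $J$ and $f$ therefore agree, and again $\|\nabla f(x_t)\|\ge1$ for all $t\le T$ and all stepsize sequences.

*Rescaling.* Let $\alpha=20\ell\sqrt\epsilon/L$. Replace $f_i(x)$ by $2\sqrt\epsilon\,\alpha f_i(x/\alpha)$, multiply the noise by $2\sqrt\epsilon$, and replace $\mathbf C_\delta(X)$ by $\alpha\mathbf C_\delta(X/\alpha)$. Runs correspond under a fixed rescaling of the stepsizes. Assumptions 1–3 hold with the given parameters, and the initial gap is at most $6\sqrt\epsilon\,\alpha B=F_0$. Every squared gradient norm up to time $T$ is now at least $4\epsilon$. ∎

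### A.4 Proof of Theorem 3

Let $\alpha=1-\mu\gamma/2$, $X_t=\mathbb E\|\hat x_t-x^*\|^2$ and $Y_t=\mathbb Ef(x_t)-f^*$. Smoothness gives $G_t^2\le2LY_t$. Strong convexity and Young's inequality give

$$-2\mathbb E\langle\nabla f(x_t),x_t-x^*\rangle\le-2Y_t-\frac\mu2X_t+\mu d_t^2,\qquad
2\mathbb E\langle\nabla f(x_t),x_t-\hat x_t\rangle\le Y_t+2Ld_t^2 .$$

Since $\gamma\le1/(4L)$ and $\mu\le L$, every active step satisfies

$$X_{t+1}\le\alpha X_t-\frac\gamma2Y_t+\frac{\gamma^2\sigma^2}n+3L\gamma d_t^2 . \tag{9}$$

Let $\pi_t$ be the output probabilities. To use Lemma 2 in the $\pi$-weighted norm, multiply the matrix entry $(t,u)$ by $\sqrt{\pi_t/\pi_u}$. This factor is at most $\kappa^j$, where $\kappa=1+1/(48\Lambda)$ and $j$ counts the active steps in $(u,t]$. The bounds on the row and column sums change as follows.

- For $k_0$ they at most double, since $\kappa^\tau\le2$.
- For $k_1$ with the constant schedule, $\Lambda\ge1/(1-q)$ gives $1-q\kappa\ge(1-q)/2$. The sums are at most $2q\kappa/(1-q\kappa)\le6S_1$.
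- For $k_1$ with the pulsed schedule, steps $r$ pulses apart have $j\le2rD$, and $\kappa^{2D}\le4/3$. The sums are at most $D\sum_{r\ge1}(4\rho/3)^r\le2S_1$.

Let $\bar Y$, $\bar G^2$ and $\bar d^2$ denote $\pi$-averages. The Schur test gives $\bar d\le\gamma\Lambda(6\bar G+\sqrt{L\epsilon})$, and hence $3L\bar d^2\le\bar Y/4+\epsilon/384$. Also $\gamma\sigma^2/n\le\epsilon/48$.

Multiply (9) at the $a$-th active step by $\alpha^{-a}$ and sum. This gives

$$\bar Y\le\frac{2\mu X_0}{\alpha^{-|\mathcal A|}-1}+\frac\epsilon2 .$$

So $|\mathcal A|\ge96(L/\mu)\Lambda\ln(e+4\mu X_0/\epsilon)$ suffices. Counting the inactive steps as in the proof of Theorem 1 gives the stated bound. ∎
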